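\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gibbs}[1]{\left\langle#1\right\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The order of interaction of replica symmetric marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint law of $k=o(N)$ spins of the Sherrington-Kirkpatrick model with Gaussian couplings, inverse temperature $0<\beta<1/2$ and non-zero external field. We ask what order of interaction a Gibbs measure needs in order to approximate this law. For every $r$, the logarithm of the marginal is close in probability to a polynomial of degree $r$ when $k\ll N^{r/(r+1)}$, and is not when $k\gg N^{r/(r+1)}$. For approximation in total variation by an $r$-body Gibbs measure, the same thresholds $N^{1/2}$, $N^{2/3}$, $N^{3/4}$ hold for $r=1,2,3$. The pattern then breaks: once $k\gg N^{3/4}$, every four-body or five-body Gibbs measure is asymptotically singular to the marginal. For every $r\geq4$, approximation in total variation fails beyond an exponent strictly smaller than $r/(r+1)$. The reason is that any polynomial which fits the marginal on typical configurations has spurious deep states, aligned with the couplings to the spins that were summed out. Nevertheless, interactions of order $2p-1$ suffice when $k\ll N^{p/(p+1)}$. The exact total variation thresholds for $r\geq6$ are left open.
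\end{abstract}

\section{Introduction}

The cavity method describes a few spins of a high-temperature mean-field system as independent variables, each subject to its own random field. For the Sherrington-Kirkpatrick (SK) model this was proved by Talagrand \cite{Tal}, and Wee and Tatikonda \cite{WT} treat a wider class of models. Mordecki, Rahman and S\'aenz \cite{MRS} recently derived the one-spin statement by writing the Gibbs measure as a tilt of a cavity measure and estimating a Hellinger integral, with a Poincar\'e inequality as the source of concentration.

Independence persists for a growing number $k$ of the $N$ spins. In high-temperature mean-field models without disorder it holds for all $k=o(N)$ \cite{BZ}. In the zero-field SK model with $\beta<1$ it holds for $k=o(\sqrt N)$. This result of Talagrand is revisited by Genovese, Mikulincer and Piana \cite{GMP}, who also give a $\chi^2$ lower bound at the scale $\sqrt N$. Arnese and Lacker \cite{AL} give general criteria for typical marginals to be nearly product measures. For interacting diffusions, additive corrections to the product law are known to every order \cite{HR}.

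Here we ask what replaces the product measure when $k$ is much larger than $\sqrt N$. Summing out spins creates interactions of all orders among those that remain, an effect well known for restricted Boltzmann machines \cite{BR}. A product measure is a Gibbs measure with one-body terms only, so it is natural to allow pairs, then triples, and so on. \emph{How many spins of the SK model can be described by a Gibbs measure with interactions of order at most $r$?} We have not found this question in the literature for any $r\geq2$.

Connected correlations of $p$ distinct spins are of order $N^{-(p-1)/2}$ at high temperature; see \cite{BXY} for estimates of this type. Counting them suggests the threshold $N^{r/(r+1)}$. We prove that this is the answer, for every $r$, to the weaker problem of approximating the Hamiltonian of the marginal on typical configurations. For approximating the measure, it is the answer only for $r\leq3$. The table gives the exponent of $N$ at which approximation stops, for $0<\beta<1/2$, $h\neq0$ and $k=o(N)$.
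\[
\begin{array}{l|ccccccc}
r&1&2&3&4&5&6&7\\ \hline
\text{Hamiltonian}&1/2&2/3&3/4&4/5&5/6&6/7&7/8\\
\text{total variation}&1/2&2/3&3/4&3/4&3/4&\text{in }[3/4,5/6]&\text{in }[4/5,5/6]
\end{array}
\]
Thus, as $k$ passes $N^{3/4}$, the required order jumps from three to six or seven. The negative results hold for all choices of the interactions, with any dependence on the disorder and no bound on their size.

The spurious states responsible for the jump resemble the stored patterns of a dense associative memory \cite{KH}. A related effect, in which a distant region controls an exponential family with polynomial exponent, occurs in moment closures of kinetic theory \cite{Junk}. Our proofs use the cavity tilt and the Hellinger integral as in \cite{MRS}, together with the Poincar\'e inequalities of Wang \cite{Wang} and of Anari, Jain, Koehler, Pham and Vuong \cite{AJKPV}. Other borrowed ideas are credited where they appear.

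The results have three limitations. We need a Poincar\'e inequality that is uniform in the external fields, and we do not treat the whole replica symmetric region. We do not describe the critical windows. For $r\geq6$, our upper and lower bounds in total variation do not match.

\paragraph{Organisation of the paper.} Section \ref{sec:strategy} defines the two approximation problems and outlines the argument. Section \ref{sec:sk} states and proves the results for the SK model. Appendix \ref{app:poly} contains two lemmas on polynomials, and Appendix \ref{app:cavity} contains the cavity estimates.

\section{Effective Hamiltonians and effective Gibbs measures}\label{sec:strategy}

We identify a function on $\{-1,1\}^k$ with its multilinear extension to $\R^k$ and write $\partial_S=\prod_{i\in S}\partial_i$ for $S\subset[k]$. Thus $\partial_if$ is half the difference between the values of $f$ at $s_i=1$ and at $s_i=-1$. If $\pi$ is a product measure with mean $m$, then $\E_\pi f=f(m)$. We use $\TV(P,Q)=\frac12\sum_s|P(s)-Q(s)|$.

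\begin{definition}
An $r$-body Gibbs measure on $\{-1,1\}^k$ is a probability measure $Q_T\propto e^T$ with $\deg T\leq r$. For a probability measure $P$ of full support, let $F=\log P$ and
\[
d_r=\inf_{\deg T\leq r}\E_P\min\{1,|F-T|\},\qquad D_r=\inf_{\deg T\leq r}\TV(P,Q_T).
\]
\end{definition}

The rest of this section is informal. The Hamiltonian $F$ of an SK marginal is a quadratic polynomial plus $\psi(x(s))$. Here $\psi$ is the log-partition function of the other spins, and $x(s)$ is the field that the configuration $s$ exerts on them. Expanding $\psi$ gives a $p$-body part of typical size
\begin{equation}\label{eq:v}
v_p:=\Big(\frac{k^p}{N^{p-1}}\Big)^{1/2}.
\end{equation}
Accordingly, $d_r$ is small when $v_{r+1}$ is small.

The distance $D_r$ also depends on the values of $T$ at configurations that are atypical for $P$. A coordinate $x_a(s)$ is typically of order $\sqrt{k/N}$. It is of order $k/\sqrt N$ when $s$ is aligned with the couplings to the spin $a$. The function $\psi$ grows at most linearly in $x_a$, but its quartic approximation contains a multiple of $x_a^4$. For $h\neq0$ this multiple is positive for a positive fraction of the sites. The aligned configurations then have energy of order $k^4/N^2$, which far exceeds the entropy $k\log2$ when $k\geq N^{3/4}$. So the quartic terms cannot be included at the scale where they become necessary, and quintic terms, being odd, cannot compensate on both sides.

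To turn this into a statement about every $T$, we show that agreement with $F$ on a set of positive probability determines the coefficients of $T$ on a large subcube. For the positive results we must instead control the normalising constant of $Q_T$. For $r\leq3$ we do so with a Poincar\'e inequality for $Q_T$. For higher orders we build $T$ from squares, in such a way that $\sum_se^{T(s)}\leq1$ holds identically.

\section{The high-temperature Sherrington-Kirkpatrick model}\label{sec:sk}

\subsection{Setting and notation}

Let $(g_{ij})_{i<j}$ be independent standard Gaussian variables, with $g_{ji}=g_{ij}$ and $g_{ii}=0$. The Gibbs measure on $\{-1,1\}^N$ is proportional to $e^{H_N}$, where
\[
H_N(\sigma)=b\sum_{i<j}g_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i,\qquad b=\frac{\beta}{\sqrt N},
\]
and $\gibbs{\cdot}$ denotes its expectation. \emph{Throughout the paper, $0<\beta<1/2$ and $h\neq0$ are fixed, and $1\leq k=o(N)$.} In the normalisation of \cite{MRS}, this range of temperatures reads $\beta<1/4$.

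Let $P$ be the law of $s=(\sigma_1,\dots,\sigma_k)$ given the disorder, and let $F$, $d_r$, $D_r$ refer to this $P$. Set $t=k/N$ and $n=N-k$, so that $v_{p+1}=\sqrt t\,v_p$. We write $A\ll B$ for $A/B\to0$. Constants $c,C>0$ may depend on $\beta$, $h$, and fixed parameters such as degrees and orders of moments, but not on $N$ or $k$. For tensors, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\|\cdot\|_{\rm op}$ is the supremum of the multilinear form over unit vectors.

We use the following three known results. Say that a measure $\mu$ on a cube satisfies $\mathrm{PI}(K)$ if, for all $f$,
\[
\Var_\mu f\leq K\sum_i\E_\mu\Var_\mu\big(f\mid(\sigma_j)_{j\neq i}\big).
\]
\begin{itemize}
\item[(I1)] \cite[Theorem 3.1]{Wang} There are $K=K(\beta)$ and events $\Omega_N$, of probability tending to one, on which the Gibbs measure satisfies $\mathrm{PI}(K)$ simultaneously for all choices of site-dependent external fields.
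\item[(I2)] \cite[Theorem 1.7.1]{Tal} The pair $(\gibbs{\sigma_1},\gibbs{\sigma_2})$ converges in law to two independent copies of $\tanh(\beta\sqrt q\,z+h)$. Here $z$ is standard Gaussian and $q=\E\tanh^2(\beta\sqrt q\,z+h)>0$.
\item[(I3)] \cite[Theorem 2]{AJKPV} There is an absolute constant $c_*>0$ such that $Q_T$ satisfies $\mathrm{PI}(2)$ whenever $\max_{s\in\{-1,1\}^k}\|\nabla^2T(s)\|_{\rm op}\leq c_*$.
\end{itemize}
By (I1), on $\Omega_N$ every marginal $\mu$ of the Gibbs measure satisfies
\begin{equation}\label{eq:pi}
\Var_\mu f\leq K\sum_i\E_\mu(\partial_if)^2.
\end{equation}

\subsection{Cavity decomposition and effective interactions}

Write $\sigma=(s,\tau)$, and let $H_c(\tau)$ be the sum of the terms of $H_N$ that involve only $\tau$. For $i\leq k$ let $g_i=(g_{ia})_{a>k}\in\R^n$. Define
\[
\psi(x)=\log\sum_\tau e^{H_c(\tau)+x\cdot\tau},\qquad x(s)=b\sum_{i\leq k}s_ig_i .
\]
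Summing over $\tau$ gives, on the cube,
\begin{equation}\label{eq:F}
F(s)=b\sum_{i<j\leq k}g_{ij}s_is_j+h\sum_{i\leq k}s_i+\psi(x(s))+\text{constant}.
\end{equation}

The matrix $\nabla^2\psi(x)$ is the covariance of $\tau$ under the measure proportional to $e^{H_c(\tau)+x\cdot\tau}$. This measure is a limit of marginals of the measures in (I1), obtained by sending the first $k$ fields to $+\infty$ and adjusting the others. Applying (I1) to linear functions shows that
\[
\Omega_N\subset\Omega_{N,k}:=\{\nabla^2\psi(x)\preceq KI\text{ for all }x\in\R^n\}.
\]
The event $\Omega_{N,k}$ depends only on the cavity disorder $(g_{aa'})_{a,a'>k}$. We write $\E_c$ for expectation conditional on a cavity disorder in $\Omega_{N,k}$. All bounds on $\E_c$ are uniform over this event.

\begin{lemma}\label{lem:cumulants}
On $\Omega_{N,k}$, for every $p\geq2$ and $x,u\in\R^n$,
\[
\|\nabla^p\psi(x)[u,\cdot,\dots,\cdot]\|_{\rm F}\leq C|u|.
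\]
Consequently, for every $p\geq1$ we have $\|\nabla^p\psi\|_{\rm F}\leq C\sqrt N$, and $\nabla^p\psi$ is $C$-Lipschitz in Frobenius norm.
\end{lemma}

Let $X\sim\mathcal N(0,\beta^2tI_n)$ be independent of the disorder, and put $\kappa_p=\E_X\nabla^p\psi(X)$. This tensor depends only on the cavity disorder and inherits the norm bounds of Lemma \ref{lem:cumulants}. For a set $S=\{i_1,\dots,i_p\}\subset[k]$ with $p\geq2$ elements, define the effective coupling
\[
J_S=b^p\kappa_p[g_{i_1},\dots,g_{i_p}]+\one_{\{p=2\}}\,b\,g_{i_1i_2}.
\]

\begin{proposition}\label{prop:interactions}
Fix $p\geq1$ and $m\geq2$. Uniformly over $k\leq N/2$, sets $S\subset[k]$ of size $p$, and distinct $i,j\leq k$,
\begin{align}
\E_c\E_P|\partial_SF|^m&\leq CN^{-(p-1)m/2},\label{eq:a}\\
\E_c\E_P(\partial_SF-J_S)^2&\leq CtN^{1-p}\qquad(p\geq2),\label{eq:b}\\
\E_c\E_P\Big(\partial_{ij}F-J_{ij}-\sum_{l\in[k]\setminus\{i,j\}}J_{ijl}s_l\Big)^2&\leq CN^{-2}(1+t^2N).\label{eq:c}
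\end{align}
\end{proposition}

Both statements are proved in Appendix \ref{app:cavity}.

\subsection{Approximation of marginals}

The next two propositions contain the constructions and the obstruction, respectively.

\begin{proposition}\label{prop:upper}
\leavevmode
\begin{itemize}
\item[(i)] If $r\in\{1,2,3\}$ and $v_{r+1}\to0$, then $D_r\to0$ in probability.
\item[(ii)] For every $p\geq1$,
\[
\E\Big[\one_{\Omega_N}\inf_{\deg T\leq2p-1}\KL(P\,\|\,Q_T)\Big]\leq C\,\frac{k^{p+1}}{N^p}.
\]
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:lower}
Fix $p\geq2$, $\varepsilon\in(0,1)$ and $L>0$, and suppose that $v_p\to\infty$. With probability tending to one, every polynomial $T$ of degree at most $p+1$ that satisfies
\begin{equation}\label{eq:agree}
P(|F-T|\leq L)\geq\varepsilon
\end{equation}
has the following properties:
\begin{itemize}
\item[(i)] $\deg T\geq p$;
\item[(ii)] if $p\geq4$ is even, then $\max_{s\in\{-1,1\}^k}T(s)>0$.
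\end{itemize}
\end{proposition}

They lead to our main results, in which all limits are in probability over the disorder.

\begin{theorem}\label{thm:ham}
Let $0<\beta<1/2$, $h\neq0$ and $k=o(N)$. For every fixed $r\geq1$,
\[
d_r\to0\quad\text{if }k\ll N^{r/(r+1)},\qquad d_r\to1\quad\text{if }k\gg N^{r/(r+1)}.
\]
\end{theorem}

\begin{theorem}\label{thm:tv}
Let $0<\beta<1/2$, $h\neq0$ and $k=o(N)$.
\begin{itemize}
\item[(a)] Let $1\leq r\leq5$ and $\theta_r=\min\{r/(r+1),3/4\}$. Then $D_r\to0$ if $k\ll N^{\theta_r}$, and $D_r\to1$ if $k\gg N^{\theta_r}$.
\item[(b)] For every fixed $r\geq4$, $D_r\to1$ if $k\gg N^{1-1/(2\lfloor r/2\rfloor)}$.
\item[(c)] For every fixed $p\geq1$, $D_{2p-1}\to0$ if $k\ll N^{p/(p+1)}$.
\end{itemize}
\end{theorem}

\begin{remark}
The measure of maximal entropy with the same correlations as $P$ up to order $r$ is an $r$-body Gibbs measure. For $N^{3/4}\ll k\ll N$ and $r=5$, it is therefore asymptotically singular to $P$. This holds even in the range $k\ll N^{4/5}$, where $\log P$ is a quartic polynomial up to an error that vanishes in $P$-probability.
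\end{remark}

\begin{corollary}
Let $0<\beta<1/2$, $h\neq0$ and $k=\lfloor N^\alpha\rfloor$ with $0<\alpha<1$. There is a smallest integer $r(\alpha)\geq1$ such that $D_{r(\alpha)}\to0$. It equals $1$ on $(0,\frac12)$, $2$ on $(\frac12,\frac23)$ and $3$ on $(\frac23,\frac34)$, and it is $6$ or $7$ on $(\frac34,\frac45)$. For every $\alpha>3/4$,
\[
\frac1{1-\alpha}\leq r(\alpha)\leq\frac2{1-\alpha}-1.
\]
\end{corollary}
\begin{proof}
Theorem \ref{thm:tv}(c) with $p=\lfloor1/(1-\alpha)\rfloor$ gives existence and the upper bound, and it gives $r(\alpha)\leq7$ for $\alpha<4/5$. Part (a) gives the listed values. If $\alpha>3/4$ and $4\leq r<1/(1-\alpha)$, then $\alpha>1-1/r$ and part (b) applies.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:ham} and \ref{thm:tv}}

\subsubsection{Interactions of order at most three}

The following is a Hellinger version of the comparison of two measures through their one-site conditional laws; compare \cite{KHR}.

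\begin{lemma}\label{lem:hellinger}
If $Q_T$ satisfies $\mathrm{PI}(2)$, then $\TV(P,Q_T)^2\leq\frac12\sum_i\E_P(\partial_iF-\partial_iT)^2$.
\end{lemma}
\begin{proof}
Let $I=\sum_s\sqrt{P(s)Q_T(s)}$ be the Hellinger integral. Let $I_i$ be the Hellinger integral of the two conditional laws of $s_i$ given the other spins. Applying $\mathrm{PI}(2)$ to $\sqrt{P/Q_T}$ gives
\[
\TV(P,Q_T)^2\leq1-I^2\leq2\sum_i\E_P(1-I_i^2).
\]
The two conditional laws have fields $u=\partial_iF$ and $u'=\partial_iT$. Hence
\[
1-I_i^2=\frac{\sinh^2\frac{u-u'}2}{\cosh^2\frac{u+u'}2+\sinh^2\frac{u-u'}2}\leq\tanh^2\frac{u-u'}2\leq\frac{(u-u')^2}4.\qedhere
\]
\end{proof}

Let $J^{(p)}$ be the symmetric tensor on $\R^k$ with entries $J_S$ at distinct indices and zero elsewhere.

\begin{lemma}\label{lem:norms}
We have $\E_c\|J^{(2)}\|_{\rm op}\leq C\sqrt t$ and $\sqrt k\,\E_c\|J^{(3)}\|_{\rm op}\leq C(t+v_4)$.
\end{lemma}
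\begin{proof}
The matrix $(bg_{ij})_{i,j\leq k}$ has expected norm at most $C\sqrt t$, so it remains to treat the part involving $\kappa_p$, for $p=2,3$. Colour the indices in $[k]$ independently and uniformly with $p$ colours. That part is $p^p$ times the average, over colourings, of its restriction to the tuples whose $l$-th index has colour $l$ for each $l$.

Fix a colouring and evaluate the restriction at $p$ fixed unit vectors. The result is $b^p\kappa_p[\xi_1,\dots,\xi_p]$, where the $\xi_l$ are independent standard Gaussian vectors multiplied by scalars in $[0,1]$. Lata{\l}a's inequality \cite{Lat} bounds the $L^m$ norm of $\kappa_p[\xi_1,\dots,\xi_p]$, with a constant independent of $m\geq2$, by
\[
C\sum_{\mathcal P}m^{|\mathcal P|/2}\|\kappa_p\|_{\mathcal P}.
\]
Here $\mathcal P$ runs over the partitions of $[p]$, and $\|\cdot\|_{\mathcal P}$ is the operator norm after merging the indices in each block. By Lemma \ref{lem:cumulants}, this norm is at most $C\sqrt N$ for the one-block partition. Every other partition has a singleton, since $p\leq3$, and so has norm at most $C$.

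Take $m=2k$ and maximise over a $1/6$-net of the unit sphere in each argument. The nets have at most $C^k$ points. The expected operator norm is therefore at most $CN^{-p/2}(\sqrt{kN}+k^{p/2})$, which gives both claims.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}(i)]
Let
\[
T(s)=\sum_ih_is_i+\sum_{2\leq|S|\leq r}J_S\prod_{i\in S}s_i,
\]
with the $h_i$ chosen so that $\E_P\partial_i(F-T)=0$. For $r=1,2,3$, the Hessian of $T$ is $0$, $J^{(2)}$ and $J^{(2)}+J^{(3)}[s,\cdot,\cdot]$, respectively. By Lemma \ref{lem:norms}, its maximal operator norm on the cube tends to zero in probability. By (I3), Lemma \ref{lem:hellinger} and \eqref{eq:pi}, with probability tending to one,
\[
D_r^2\leq\frac12\sum_i\Var_P\big(\partial_i(F-T)\big)\leq\frac K2\sum_{i\neq j}\E_P\big(\partial_{ij}(F-T)\big)^2.
\]
Use \eqref{eq:a}, \eqref{eq:b} or \eqref{eq:c}, according as $r=1$, $2$ or $3$. In each case the $\E_c$-expectation of the last sum is at most $C(v_{r+1}^2+t^2)$, which tends to zero.
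\end{proof}

\subsubsection{Interactions of arbitrary order}

We express the Shannon entropy $\Ent$ as a minimal quadratic loss, in the spirit of Verd\'u's formula for mismatched estimation \cite{Ver}. For $z,\lambda\in(0,1)$ and $c\in\R$, completing the square gives
\begin{equation}\label{eq:square}
z\lambda c^2+(1-z)(1-\lambda c)^2=\frac{z(1-z)}{z+\lambda(1-z)}+\lambda\big(z+\lambda(1-z)\big)\Big(c-\frac{1-z}{z+\lambda(1-z)}\Big)^2.
\end{equation}
The first term on the right integrates over $\lambda\in(0,1)$ to $-z\log z$.

\begin{proof}[Proof of Proposition \ref{prop:upper}(ii)]
Work on $\Omega_N$. For $i\leq k$, let $F_i$ be the logarithm of the marginal of the first $i$ spins, and let $u_i=\partial_iF_i$. This is a function of $s_1,\dots,s_{i-1}$. For $\varsigma=\pm1$, put
\[
f_\lambda(u)=\frac1{e^{2u}+\lambda},\qquad c_{i,\varsigma,\lambda}=f_\lambda(\varsigma u_i)\quad\text{on }\{-1,1\}^{i-1}.
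\]
This is the minimiser in \eqref{eq:square} when $z=P(s_i=\varsigma\mid s_1,\dots,s_{i-1})$. Let $\hat c_{i,\varsigma,\lambda}$ be its approximation of degree at most $p-1$ from Lemma \ref{lem:approx}, applied to the marginal of the first $i-1$ spins. It is continuous in $\lambda\in[0,1]$. Define
\[
T(s)=-\sum_{i,\varsigma}\int_0^1\Big[\one_{\{s_i=\varsigma\}}\lambda\hat c_{i,\varsigma,\lambda}^2+\one_{\{s_i\neq\varsigma\}}(1-\lambda\hat c_{i,\varsigma,\lambda})^2\Big]d\lambda.
\]
Then $\deg T\leq2p-1$.

By \eqref{eq:square} and the chain rule for entropy, $-\E_\mu T\geq\Ent(\mu)$ for every probability measure $\mu$ of full support. Taking $\mu=Q_T$ gives $\log\sum_se^{T(s)}\leq0$. Applying \eqref{eq:square} under $P$, and then Lemma \ref{lem:approx}, we obtain
\begin{align}
\KL(P\,\|\,Q_T)\leq-\E_PT-\Ent(P)&\leq\sum_{i,\varsigma}\int_0^1\lambda\,\E_P(\hat c_{i,\varsigma,\lambda}-c_{i,\varsigma,\lambda})^2d\lambda\notag\\
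&\leq C\sum_{i,\varsigma}\sum_{\substack{S\subset[i-1]\\|S|=p}}\E_P\int_0^1\lambda(\partial_Sc_{i,\varsigma,\lambda})^2d\lambda.\label{eq:kl}
\end{align}

Fix $i$, $\varsigma$, $S$ and $s$. The difference $\partial_Sc_{i,\varsigma,\lambda}(s)$ is the average of the ordinary mixed derivative of the smooth function $f_\lambda(\varsigma u_i)$ over the face of $[-1,1]^{i-1}$ through $s$ in the directions $S$. On this face, multilinearity gives, for each $U\subset S$,
\[
|\partial_Uu_i|\leq2^pM_U,\qquad M_U:=\sum_{U\subset U'\subset S}|\partial_{U'}u_i(s)|.
\]
Since $f_\lambda'=-2(1-\lambda f_\lambda)f_\lambda$ and $0\leq\lambda f_\lambda\leq1$, we have $|f_\lambda^{(j)}|\leq Cf_\lambda$ for $j\leq p$. Also
\[
\int_0^1\lambda f_\lambda(u)^2d\lambda\leq\log(1+e^{-2u})\leq1+2|u|.
\]
The chain rule and Jensen's inequality now give
\[
\int_0^1\lambda(\partial_Sc_{i,\varsigma,\lambda})^2d\lambda\leq C(1+M_\emptyset)\sum_{\mathcal P}\prod_{U\in\mathcal P}M_U^2,
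\]
where $\mathcal P$ runs over the partitions of $S$.

Apply \eqref{eq:a} with $i$ in place of $k$, recalling that $\Omega_N\subset\Omega_{N,i}$. For every fixed $m$, it gives $\E[\one_{\Omega_N}\E_PM_U^m]\leq CN^{-|U|m/2}$. By H\"older's inequality, each summand in \eqref{eq:kl} has expectation at most $CN^{-p}$ on $\Omega_N$. There are at most $2k^{p+1}$ summands.
\end{proof}

\subsubsection{Spurious states}

Fix $p\geq2$. For $a>k$, let $w_a$ be the positive part of the diagonal entry $(\kappa_p)_{a\cdots a}$. These weights depend only on the cavity disorder. The next lemma is the only place where $h\neq0$ is used.

\begin{lemma}\label{lem:weights}
We have $0\leq w_a\leq C$, and $\sum_aw_a^2\geq cN$ with probability tending to one.
\end{lemma}
\begin{proof}
Let $\chi$ be the polynomial with $(\log\cosh)^{(p)}=\chi\circ\tanh$. It is positive on some interval in $(-1,1)$. For $p=2$ this is clear. For $p\geq3$ it holds because $(\log\cosh)^{(p)}$ is not identically zero and has integral zero over $\R$. By (I2) and exchangeability, $N^{-1}\sum_{a>k}\chi(\gibbs{\sigma_a})_+^2$ converges in probability to a positive constant.

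As a function of $x_a$, the function $\psi$ is a translate of $\log\cosh$ plus a constant. Hence $(\kappa_p)_{a\cdots a}=\E_X\chi(\partial_a\psi(X))$, which is bounded. Moreover, $\gibbs{\sigma_a}=\E_P(\partial_a\psi)(x(s))$. On $\Omega_{N,k}$ it follows that
\[
\sum_{a>k}\big|(\kappa_p)_{a\cdots a}-\chi(\gibbs{\sigma_a})\big|^2\leq C\,\E_X\E_P|\nabla\psi(X)-\nabla\psi(x(s))|^2\leq C\big(k+\max_s|x(s)|^2\big).
\]
With probability tending to one, the matrix $(g_{ia})$ has norm at most $3\sqrt N$. The right side is then $O(k)=o(N)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Condition on a cavity disorder in $\Omega_{N,k}$ for which Lemma \ref{lem:weights} holds. Fix $\zeta>0$. We prove the conclusion outside an event of conditional probability $2\zeta+o(1)$ that does not depend on $T$. Put $y=k/\sqrt N$. Then $y=v_2\geq v_p\to\infty$, and
\begin{equation}\label{eq:scale}
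v_j\sqrt{Nk^j}=Ny^j\qquad\text{for all }j.
\end{equation}

\emph{Step 1: a test tensor.} For non-empty $S\subset[k]$, let $W_S=\sum_aw_a\prod_{i\in S}g_{ia}$. Then $\E_cW_S^2\leq CN$. For $|S|=p$, direct computation and Gaussian hypercontractivity give
\[
\E_cJ_SW_S=b^p\sum_aw_a^2\geq cN^{1-p/2},\qquad\E_c(J_SW_S)^2\leq CN^{2-p}.
\]
The products $J_SW_S$ for disjoint sets are independent. Thus $\sum_{|S|=p}J_SW_S$ has mean at least $3c_0Ny^p$, for some $c_0>0$, and variance at most $C(Ny^p)^2/k$. By the inequalities of Chebyshev and Markov, outside an event of probability $\zeta+o(1)$,
\begin{equation}\label{eq:W}
\sum_{|S|=p}J_SW_S\geq2c_0Ny^p,\quad\sum_{|S|=p}(J_SW_S)^2\leq C_\zeta k^pN^{2-p},\quad\sum_{|S|=j}W_S^2\leq C_\zeta Nk^j
\end{equation}
for $2\leq j\leq p$. At most $2\eta k^p$ sets of size $p$ meet a given set of at most $2\eta k$ indices. By Cauchy-Schwarz, we can therefore fix $\eta=\eta(\zeta)>0$ such that \eqref{eq:W} implies
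\begin{equation}\label{eq:robust}
\sum_{S\subset B,\,|S|=p}J_SW_S\geq c_0Ny^p\qquad\text{for every }B\subset[k]\text{ with }|B|\geq(1-2\eta)k.
\end{equation}

\emph{Step 2: a mixture of product measures.} We use a Hubbard-Stratonovich decomposition, as in \cite{BB}. With probability tending to one, $M=I+(bg_{ij})_{i,j\leq k}$ has spectrum in $[1/2,3/2]$, and we restrict to this event. Draw $(s,\tau)$ from the Gibbs measure and an independent standard Gaussian vector $\xi\in\R^k$. Set
\[
\Theta=(h+b\,g_i\cdot\tau)_{i\leq k}+Ms+M^{1/2}\xi.
\]
The Gaussian density of $\Theta$ given $(s,\tau)$ cancels the term $\frac12s^\top Ms$ in the Gibbs weight. So, given $(\tau,\Theta)$, the spins $s_i$ are independent with means $\tanh\Theta_i$. Lemma \ref{lem:tilt} with $S=\{i\}$ gives $\E_c\gibbs{(b\,g_i\cdot\tau)^2}\leq C$. Hence the expectation of $|\Theta|^2$ on the above event is at most $Ck$.

For $R>0$, condition also on the spins $s_i$ with $|\Theta_i|>R$. This writes $P$ as a mixture of product measures $\pi$. Under each $\pi$, a coordinate is either fixed, or free with mean at most $\tanh R$ in absolute value. Call $\pi$ \emph{good} if it has at least $(1-\eta)k$ free coordinates and
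\begin{equation}\label{eq:good}
\begin{gathered}
\E_\pi|F|\leq C_1k,\qquad\sum_{|S|=p}\E_\pi(\partial_SF-J_S)^2\leq C_1v_{p+1}^2,\\
\sum_{|S|=j}\E_\pi(\partial_SF)^2\leq C_1v_j^2\qquad(2\leq j\leq p+1).
\end{gathered}
\end{equation}
We have $\E_P|F|=\Ent(P)\leq k\log2$. Combine this with \eqref{eq:a}, \eqref{eq:b} and the bound on $|\Theta|^2$, and apply Markov's inequality twice. For large enough constants $R$ and $C_1$, the measures that are not good have total weight at most $\varepsilon/2$, outside a disorder event of probability $\zeta$.

We also discard the event $\max|g_{ia}|>3\sqrt{\log N}$, whose probability is $o(1)$. The rest of the proof is deterministic, and all its bounds are uniform in $T$.

\emph{Step 3: the coefficients of $T$.} Let $\deg T\leq p+1$ and suppose that \eqref{eq:agree} holds. Then some good $\pi$ satisfies $\pi(|F-T|\leq L)\geq\varepsilon/2$. Product measures satisfy \eqref{eq:pi} with $K=1$. Lemma \ref{lem:approx} thus gives a polynomial $F'$ of degree at most $p$ with $\|F-F'\|_{L^2(\pi)}\leq Cv_{p+1}$. By Chebyshev's inequality,
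\[
\pi\big(|F'-T|\leq L+Cv_{p+1}\big)\geq\varepsilon/4.
\]
Apply Lemma \ref{lem:smallball} to a multiple of $F'-T$, as a polynomial in the free coordinates. After fixing at most $C$ further coordinates we obtain a product measure $\pi'\leq C\pi$ such that
\begin{equation}\label{eq:L2}
\|F-T\|_{L^2(\pi')}\leq C(1+v_{p+1})=o(v_p).
\end{equation}
The bounds \eqref{eq:good} hold for $\pi'$ with a larger constant.

Let $m$ be the mean of $\pi'$ and $B$ its set of free coordinates. For large $N$ we have $|B|\geq(1-2\eta)k$. Parseval's identity reads
\[
\|f\|_{L^2(\pi')}^2=\sum_{S\subset B}(\partial_Sf(m))^2\prod_{i\in S}(1-m_i^2),\qquad\partial_Sf(m)=\E_{\pi'}\partial_Sf.
\]
Apply it to $F-T$, and use \eqref{eq:L2}, \eqref{eq:good} and Jensen's inequality. Since $v_p\leq v_j\leq k$ for $2\leq j\leq p$, we get
\[
|T(m)|\leq Ck,\qquad\sum_{S\subset B,\,|S|=j}(\partial_ST(m))^2\leq Cv_j^2,\qquad\sum_{S\subset B,\,|S|=p}(\partial_ST(m)-J_S)^2=o(v_p^2).
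\]
Let $\Sigma_j=\sum_{S\subset B,\,|S|=j}\partial_ST(m)\,W_S$. By Cauchy-Schwarz and \eqref{eq:scale}--\eqref{eq:robust},
\begin{equation}\label{eq:Sigma}
\Sigma_p\geq(c_0-o(1))Ny^p,\qquad|\Sigma_j|\leq CNy^j\quad(2\leq j<p).
\end{equation}
In particular $\Sigma_p\neq0$, which proves (i).

\emph{Step 4: evaluation along the couplings.} Let $p\geq4$ be even. Put $\delta=1/\log N$ and $\gamma_a=(g_{ia}\one_{\{i\in B\}})_{i\leq k}$. Since $|m_i|\leq\tanh R$ on $B$, all the points $m\pm\delta\gamma_a$ lie in $[-1,1]^k$ for large $N$. Expand $T$ around $m$. The terms of odd degree cancel in the following sum, including those of degree $p+1$:
\[
\sum_aw_a\frac{T(m+\delta\gamma_a)+T(m-\delta\gamma_a)}2=T(m)\sum_aw_a+\sum_{j=2,4,\dots,p}\delta^j\Sigma_j.
\]
As $v_4\geq v_p\to\infty$, we have $k\gg N^{3/4}$ and $\delta y\to\infty$. By \eqref{eq:Sigma}, the right side is at least
\[
N\big[(c_0-o(1))(\delta y)^p-Ck\big].
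\]
This is positive for large $N$, because $(\delta y)^p/k\geq\delta^4k^3/N^2\to\infty$. The weights are non-negative, so $T$ is positive somewhere in $[-1,1]^k$. A multilinear function attains its maximum over this cube at a vertex, and (ii) follows.
\end{proof}

\subsubsection{Proof of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:ham}]
By Lemma \ref{lem:approx} and \eqref{eq:a}, $\E[\one_{\Omega_N}d_r^2]\leq Cv_{r+1}^2$. This proves the first claim. For the second, apply Proposition \ref{prop:lower}(i) with $p=r+1$ and $L=1$. For each $\varepsilon$, it gives $d_r\geq1-\varepsilon$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
The limits $D_r\to0$ follow from Proposition \ref{prop:upper}, Pinsker's inequality, and $D_5\leq D_4\leq D_3$.

Suppose that an $r$-body Gibbs measure $Q$ satisfies $\TV(P,Q)\leq1-3\varepsilon$, that is, $\sum_s\min\{P(s),Q(s)\}\geq3\varepsilon$. Let $T=\log Q$ and $L=\log(1/\varepsilon)$. Each of the sets $\{F-T>L\}$ and $\{F-T<-L\}$ contributes at most $\varepsilon$ to this sum. Hence \eqref{eq:agree} holds, with $\deg T\leq r$ and $T\leq0$ on the cube.

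For $r\leq3$ and $k\gg N^{r/(r+1)}$, Proposition \ref{prop:lower}(i) with $p=r+1$ excludes all such $T$ with probability tending to one. For $r\geq4$, take $p=2\lfloor r/2\rfloor$, so that $r\leq p+1$. If $k\gg N^{1-1/p}$, then $v_p\to\infty$ and Proposition \ref{prop:lower}(ii) excludes them. Since $\varepsilon$ is arbitrary, this proves (b) and the rest of (a).
\end{proof}

\appendix

\section{Properties of polynomials on the cube}\label{app:poly}

The first lemma is the usual iteration of a Poincar\'e inequality; see \cite{AW} for its use in higher-order concentration.

\begin{lemma}\label{lem:approx}
Let $\mu$ satisfy \eqref{eq:pi} and let $d\geq0$. For every $f$ there is a polynomial $\hat f$ of degree at most $d$, depending linearly on $f$, such that
\[
\E_\mu(f-\hat f)^2\leq(d+1)!\,K^{d+1}\sum_{|S|=d+1}\E_\mu(\partial_Sf)^2.
\]
\end{lemma}
\begin{proof}
Choose the coefficients of $\hat f$, starting from the top degree, so that $\E_\mu\partial_S(f-\hat f)=0$ for all $|S|\leq d$. Then apply \eqref{eq:pi} $d+1$ times.
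\end{proof}

The second lemma is a variant of the regularity lemma for polynomial threshold functions \cite{DSTW}.

\begin{lemma}\label{lem:smallball}
Fix $d\geq1$ and $\alpha,\varepsilon\in(0,1)$. Let $\pi$ be a product measure on a cube under which each coordinate takes each value with probability at least $\alpha$. Let $f$ have degree at most $d$ and satisfy $\pi(|f|\leq1)\geq\varepsilon$. Then one can fix at most $C$ coordinates so that the conditioned measure $\pi'$ satisfies $\|f\|_{L^2(\pi')}\leq C$. Here $C=C(d,\alpha,\varepsilon)$.
\end{lemma}
\begin{proof}
We use two standard facts about such measures and non-zero polynomials $g$ of degree at most $d$. First, hypercontractivity and Parseval's identity give $C_0=C_0(d,\alpha)$ such that
\[
\|g\|_4^4\leq C_0\|g\|_2^4,\qquad\sum_i\|\partial_ig\|_2^2\leq C_0\|g\|_2^2.
\]
Second, the invariance principle \cite{MOO} and the Carbery-Wright inequality \cite{CW} give $\gamma=\gamma(d,\alpha,\varepsilon)>0$ such that
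\begin{equation}\label{eq:anti}
\max_i\|\partial_ig\|_2\leq\gamma\|g\|_2\quad\Longrightarrow\quad\Pr(|g|\leq\gamma\|g\|_2)<\varepsilon/2.
\end{equation}

Let $\mathcal E=\{|f|\leq1\}$. We will choose small constants $\omega>0$ and then $\vartheta>0$. Among all measures $\pi'$ obtained from $\pi$ by fixing some number $j\geq0$ of coordinates, take one that maximises $(1+\vartheta)^{-j}\pi'(\mathcal E)$. Then $\varepsilon':=\pi'(\mathcal E)\geq\varepsilon$ and $(1+\vartheta)^j\leq1/\varepsilon$. Moreover, fixing $l$ more coordinates cannot raise the probability of $\mathcal E$ above $(1+\vartheta)^l\varepsilon'$.

Let $V=\|f\|_{L^2(\pi')}$, which we may assume is positive. Let $U$ be the set of free coordinates with $\|\partial_if\|_{L^2(\pi')}^2>\omega V^2$. Then $|U|\leq C_0/\omega$. Draw these coordinates from $\pi'$, let $\pi^*$ be the resulting conditional measure, and put $V^*=\|f\|_{L^2(\pi^*)}$. We make three observations.
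\begin{itemize}
\item The variable $(V^*)^2$ has mean $V^2$ and second moment at most $C_0V^4$. By the Paley-Zygmund inequality, $V^*\geq V/2$ with probability at least $c_1:=1/(2C_0)$.
\item Summing over the remaining free coordinates,
\[
\E\sum_i\|\partial_if\|_{L^2(\pi^*)}^4\leq\sum_i\|\partial_if\|_{L^4(\pi')}^4\leq C_0^2\omega V^4.
\]
For small $\omega$, all the norms $\|\partial_if\|_{L^2(\pi^*)}$ are thus at most $\gamma V/2$, except with probability at most $c_1/3$.
\item The variable $\pi^*(\mathcal E)$ has mean $\varepsilon'$ and is at most $(1+\vartheta)^{|U|}\varepsilon'$. So it is smaller than $\varepsilon'/2$ with probability at most $2((1+\vartheta)^{|U|}-1)$. For small $\vartheta$ this is at most $c_1/3$.
\end{itemize}
Hence there is an outcome for which $V^*\geq V/2$, the hypothesis of \eqref{eq:anti} holds for $f$ under $\pi^*$, and $\pi^*(\mathcal E)\geq\varepsilon/2$. This forces $\gamma V^*<1$, and so $V\leq2/\gamma$.
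\end{proof}

\section{Proofs of Lemma \ref{lem:cumulants} and Proposition \ref{prop:interactions}}\label{app:cavity}

\begin{proof}[Proof of Lemma \ref{lem:cumulants}]
As in \cite{BB}, we add Gaussian noise to obtain a log-concave measure. Fix $x$ and let $\tau$ have law proportional to $e^{H_c(\tau)+x\cdot\tau}$. Put $Y=\tau+\sqrt{2K}\,\xi$, with $\xi$ an independent standard Gaussian vector. Since $|\tau|^2$ is constant, $Y$ has density proportional to
\[
\exp\Big\{-\frac{|y|^2}{4K}+\psi\Big(x+\frac y{2K}\Big)\Big\}.
\]
The Hessian of the exponent is at most $-I/(4K)$. By the Brascamp-Lieb inequality, $\Var f(Y)\leq4K\,\E|\nabla f(Y)|^2$.

Let $\Lambda(\theta)=\log\E e^{\theta\cdot Y}=\psi(x+\theta)-\psi(x)+K|\theta|^2$, and consider the tensor-valued Appell polynomials
\[
\mathcal A_j(y)=\nabla_\theta^j\,e^{\theta\cdot y-\Lambda(\theta)}\big|_{\theta=0}.
\]
For $j\geq1$ we have $\E\mathcal A_j(Y)=0$. If $A$ is a symmetric tensor of order $j$ with slices $A_a$, then $\partial_{y_a}(A\cdot\mathcal A_j)=j\,A_a\cdot\mathcal A_{j-1}$. By induction,
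\[
\E(A\cdot\mathcal A_j(Y))^2\leq(4K)^j(j!)^2\|A\|_{\rm F}^2.
\]
Differentiate the identity $u\cdot\nabla\Lambda(\theta)=\E[(u\cdot Y)e^{\theta\cdot Y-\Lambda(\theta)}]$ at zero $p-1$ times. For symmetric $A$ of order $p-1$, this gives
\[
\nabla^p\Lambda(0)[u,A]=\operatorname{Cov}\big(u\cdot Y,\,A\cdot\mathcal A_{p-1}(Y)\big)\leq C|u|\,\|A\|_{\rm F}.
\]
For $p\geq3$ we have $\nabla^p\Lambda(0)=\nabla^p\psi(x)$. For $p=2$, the claim is the definition of $\Omega_{N,k}$. The Frobenius bound follows by summing over the coordinate vectors $u$, or from $|\partial_a\psi|\leq1$ when $p=1$. The Lipschitz bound is the main estimate at order $p+1$.
\end{proof}

We next apply the cavity tilt of \cite{MRS} to a bounded set of spins. For $S\subset[k]$, let $\gibbs{\cdot}_S$ be the Gibbs expectation of the system with the spins in $S$ removed. It is independent of the couplings that touch $S$.

\begin{lemma}\label{lem:tilt}
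Let $|S|=p$, and let $W\geq0$ be a function of the disorder and of the spins outside $S$. Then $\E_c\gibbs{W}\leq C(\E_c\gibbs{W^2}_S)^{1/2}$.
\end{lemma}
\begin{proof}
Let $\Delta H$ be the sum of the terms of $H_N$ that contain a spin in $S$. Let $\mathcal D$ be the uniform average of $e^{\Delta H}$ over those spins. Then $\gibbs{W}=\gibbs{W\mathcal D}_S/\gibbs{\mathcal D}_S$. The uniform average of $\Delta H$ is zero, so $\mathcal D\geq1$ by Jensen's inequality. Gaussian integration gives $\E_c\gibbs{\mathcal D^2}_S\leq e^{2p|h|+2p\beta^2}$. The claim follows by Cauchy-Schwarz.
\end{proof}

\begin{lemma}\label{lem:differences}
Let $\varphi:\R^n\to\R$ be smooth and depend only on the cavity disorder. Suppose that $\rho=\|\nabla^p\varphi\|_{\rm F}$ is $C$-Lipschitz. Let $\Phi(s)=\varphi(x(s))$ on the cube. For $|S|=p$ and $m\geq2$,
\[
\big(\E_c\E_P|\partial_S\Phi|^m\big)^{1/m}\leq CN^{-p/2}\big(\E_X\rho(X)+1+t\sqrt N\big).
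\]
\end{lemma}
\begin{proof}
The function $\partial_S\Phi$ does not depend on the spins in $S$. By Lemma \ref{lem:tilt}, it suffices to bound its $L^{2m}$ norm under $\E_c\gibbs{\cdot}_S$. Fix the spins outside $S$ and the couplings that do not touch $S$, and put $x'=b\sum_{i\in[k]\setminus S}s_ig_i$. Then
\[
\partial_S\Phi=2^{-p}\sum_{\varsigma\in\{-1,1\}^S}\Big(\prod_{i\in S}\varsigma_i\Big)\varphi\Big(x'+b\sum_{i\in S}\varsigma_ig_i\Big).
\]
This is odd in each $g_i$ with $i\in S$. Its derivatives in some of these vectors remain odd in the others.

The Gaussian Poincar\'e inequality for Hilbert-valued functions \cite{Pis} states that $\|f-\E f\|_{L^{2m}}\leq C\|\,\|\nabla f\|_{\rm F}\|_{L^{2m}}$. Applying it in each $g_i$, $i\in S$, in turn gives
\[
\|\partial_S\Phi\|_{L^{2m}}\leq Cb^p\Big\|\rho\Big(x'+b\sum_{i\in S}g_i\Big)\Big\|_{L^{2m}}\leq Cb^p(\rho(x')+1).
\]
These norms are over $(g_i)_{i\in S}$, and we used that $b|g_i|$ has bounded moments.

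Finally, bound $\rho(x')$ by its maximum over the $2^{k-p}$ choices of the spins. For each fixed choice, $x'$ is a centred Gaussian vector with covariance $b^2(k-p)I$. So $\rho(x')$ has mean at most $\E_X\rho(X)+C$, and it is sub-Gaussian with variance parameter $Ct$. The maximum therefore has $L^{2m}$ norm at most $\E_X\rho(X)+C+C\sqrt{tk}$, and $\sqrt{tk}=t\sqrt N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:interactions}]
The first two terms of \eqref{eq:F} contribute $h+b\sum_{j\leq k}g_{ij}s_j$ to $\partial_iF$ and $bg_{ij}$ to $\partial_{ij}F$. They contribute nothing to higher derivatives. By Lemma \ref{lem:tilt}, these contributions satisfy \eqref{eq:a}. In \eqref{eq:b} and \eqref{eq:c}, they cancel against the corresponding term of $J_{ij}$.

For the remaining term we apply Lemma \ref{lem:differences} three times. In each case Lemma \ref{lem:cumulants} gives the Lipschitz hypothesis. For \eqref{eq:a}, take $\varphi=\psi$, so that $\rho\leq C\sqrt N$.

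For \eqref{eq:b}, take $\varphi(x)=\psi(x)-\kappa_p[x,\dots,x]/p!$. The difference $\partial_S$ of the subtracted term is $b^p\kappa_p[g_{i_1},\dots,g_{i_p}]$. The Gaussian Poincar\'e inequality gives
\[
\E_X\rho(X)^2=\E_X\|\nabla^p\psi(X)-\kappa_p\|_{\rm F}^2\leq\beta^2t\,\E_X\|\nabla^{p+1}\psi(X)\|_{\rm F}^2\leq CtN.
\]
Since $1+t\sqrt N\leq2\sqrt{tN}$, this proves \eqref{eq:b}.

For \eqref{eq:c}, take $p=2$ and $\varphi(x)=\psi(x)-\kappa_2[x,x]/2-\kappa_3[x,x,x]/6$. The difference $\partial_{ij}$ of the cubic term is $\sum_{l\neq i,j}J_{ijl}s_l$. The matrix $\nabla^2\varphi(X)$ has mean zero, so
\[
\E_X\rho(X)^2\leq\beta^2t\,\E_X\|\nabla^3\psi(X)-\kappa_3\|_{\rm F}^2\leq Ct^2N.
\]
This proves \eqref{eq:c}.
\end{proof}

\end{document}
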